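# How Deep Can a Conditional Independence Test Condition? Minimax Limits under Additive Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based conditional independence tests, such as the Generalised Covariance Measure (GCM) and its feature version GFCM, can avoid the curse of dimensionality through additive nuisance regressions. We determine, up to logarithmic factors, what any test can achieve when the conditioning depth $d$ grows with the sample size $n$. We assume that each additive component lies in a fixed Hölder ball of smoothness $s>1/2$, that fourth moments are bounded, and that the dependence among the conditioners is unknown. Put $\Delta=d^{1+1/(2s)}/n$.

(i) For $\Delta\le1$, the minimax rate for estimating or detecting the expected conditional covariance is $n^{-1/2}+\Delta$. The usual product bound gives only $n^{-1/2}+\Delta^{2s/(2s+1)}$.

(ii) For a conditional covariance bounded below at every value of the conditioners, the detection rate is $n^{-1/2}+\Delta^{2s}$. This rate persists with Gaussian noise and almost pairwise independent conditioners.

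(iii) Under additive location-scale nulls, a Shah–Peters type of impossibility begins at depth $n^{(4s+1)/(4s+2)}$. Below this depth, every fixed dependence can be detected when the conditioners are irrelevant. Above it, no valid test has nontrivial power against any fixed law with a mildly regular density, even when the conditioners are independent uniform noise. This covers dependence in the mean, the scale and the tails.

## 1 Introduction

Constraint-based causal discovery asks whether $X$ and $Y$ are independent given a set $Z$ of other variables. In dense graphs this set is large, so a conditional independence (CI) test must keep both level and power at depth. Without assumptions it cannot: for continuous $Z$, no valid test has power against any alternative (Shah and Peters, 2020).

Additivity is a standard way out. Averin, Moysiadis and Katakis (2026) base their tail-sensitive test GFCM on means and scales that are additive in the rank-transformed conditioners, with smoothness $s>1/2$. Their main empirical claim is that calibration and power survive as sample size and depth grow. Their theory, however, fixes the depth $d$. If $d$ grows, their regression error $\sqrt d\,n^{-s/(2s+1)}$ meets the GCM product condition only for $d=o(n^{(2s-1)/(4s+2)})$.

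This leaves open how much depth additivity really buys. We answer that question for all tests. The last four rows below are necessary and sufficient up to logarithmic factors, in the models of Section 2.

| Goal | Largest depth | $s=2$ |
|---|---|---|
| Product condition of GCM and GFCM | $n^{(2s-1)/(4s+2)}$ | $n^{0.3}$ |
| Root-$n$ detection of the average conditional covariance | $n^{2s/(4s+2)}$ | $n^{0.4}$ |
| Root-$n$ detection of a covariance present at every $z$ | $n^{(4s-1)/(4s+2)}$ | $n^{0.7}$ |
| Uniformly consistent detection of a small fixed covariance | $n^{4s/(4s+2)}$ | $n^{0.8}$ |
| Any power against a fixed regular edge, with $Z$ pure noise | $n^{(4s+1)/(4s+2)}$ | $n^{0.9}$ |

**Contributions.**

1. **A layered covariance statistic** (Section 3.1, Theorem 1). It improves on the product rate under heteroscedastic noise, with no condition on the dependence among the conditioners.
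2. **Matching lower bounds** (Theorem 2). We hide a long collider path inside the conditioning set. Conditioning opens the path, but the data do not reveal the sign it transmits.
3. **The depth at which all edges disappear** (Theorem 3). Valid tests with power exist beyond the depth at which uniform consistency fails. They cease to exist at a second threshold, which is the same for mean, scale and tail edges.

Section 2 sets up the models, Section 3 presents the statistics, and Section 4 states the results. Sections 5 and 6 discuss related work and limitations. Proofs are in the appendix.

## 2 Preliminaries

**Additive nuisances.** Fix $s>1/2$ and put $k=\lceil s\rceil-1$. Let $\mathcal H_s$ contain the functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by 1 and satisfy $|h^{(k)}(u)-h^{(k)}(v)|\le|u-v|^{s-k}$. Define
$$\mathcal A_d=\Big\{z\mapsto h_0+\sum_{j=1}^d h_j(z_j):h_0\in\mathbb R,\ h_j\in\mathcal H_s\Big\},\qquad D=d^{1+1/(2s)},\qquad \Delta=D/n.$$
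We observe $n$ independent copies of $(X,Y,Z)$. The vector $Z\in[0,1]^d$ has uniform marginals, as after a population rank transform, and its joint law is unknown. The upper bounds do not use the uniformity.

**The covariance model.** Let $\mathcal P_d$ contain the laws with
$$X=f(Z)+\varepsilon,\qquad Y=g(Z)+\xi,\qquad f,g\in\mathcal A_d,$$
where, given $Z$, both errors have mean zero and fourth moment at most 1. Put $\rho(Z)=\operatorname{Cov}(X,Y\mid Z)$ and $\beta=\mathbb E\rho(Z)$, the target of GCM. The null and the two alternatives are the following subsets of $\mathcal P_d$:
$$\mathcal N_d=\{X\perp\!\!\!\perp Y\mid Z\},\qquad \mathcal B_d(\theta)=\{\beta\ge\theta\},\qquad \mathcal U_d(\theta)=\{\rho(Z)\ge\theta\text{ a.s.}\}.$$

**The location-scale null.** Scale and tail edges cannot be tested if the errors depend on $Z$ arbitrarily. For them we use the model behind GFCM's quantile features. Fix $M_4<\infty$. Let $\mathcal L_d$ contain the laws with $\mathbb EX^4,\mathbb EY^4\le M_4$ and
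$$X=m_X(Z)+\sigma_X(Z)\varepsilon,\qquad Y=m_Y(Z)+\sigma_Y(Z)\xi.$$
Here $\varepsilon,\xi,Z$ are independent, the errors are centered with $\mathbb E|\varepsilon|=\mathbb E|\xi|=1$, all four functions lie in $\mathcal A_d$, and the scales are positive.

Constants $c,C$, and those hidden in $\lesssim$, do not depend on $n$ or $d$.

## 3 Methods

Both statistics use the following representation.

**Lemma 1 (Coarse and fine features).** For every real $r\ge2\lceil s\rceil d$ there are feature maps $\Phi_0$, of dimension at most $r/2$, and $\Phi_1$, with values in the unit ball of $\ell^2$, such that each $f\in\mathcal A_d$ can be written as
$$f=\langle b_0,\Phi_0\rangle+\langle b_1,\Phi_1\rangle,\qquad \|b_1\|^2\le Cr(D/r)^{2s},\qquad \|b_0\|_\infty\le C(1+|h_0|).$$

### 3.1 The layered covariance statistic

Regressing on splines alone has two defects at depth. Approximation errors of dependent coordinates can add coherently, so we also remove the leading principal components of the fine features. Residual products also underweight points of high leverage, so we pass the lost weight to a further layer.

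**Algorithm 1.** Put $W_0=I_n$ and $n_l=2^{-l}n$. For $l=0,1,\dots$, while $n_l\ge4\lceil s\rceil D$:

1. Take $r=n_l/2$ in Lemma 1. Form the matrices $\boldsymbol\Phi_0,\boldsymbol\Phi_1$ with one row per observation.
2. Let $P_l$ project onto the span of the columns of $W_l^{1/2}\boldsymbol\Phi_0$ and the top $\lfloor r/2\rfloor$ left singular vectors of $W_l^{1/2}\boldsymbol\Phi_1$.
3. Put $M_l=W_l^{1/2}(I-P_l)W_l^{1/2}$ and $W_{l+1}=W_l\operatorname{diag}(P_l)$.

Return $\hat\beta=n^{-1}\sum_l\mathbf X^\top M_l\mathbf Y$ and $\hat\beta_0=n^{-1}\mathbf X^\top M_0\mathbf Y$. Both are zero if no layer is run.

### 3.2 Certifying the absence of confounding

At greater depth we do not try to remove confounding. We check that there is none.

Suppose $\Delta^{2s}=o(\sqrt n)$. Choose $r=o(n)$ with $r\ge2\lceil s\rceil d$ and $(D/r)^{2s}=o(\sqrt n)$, and put $\Phi=(n^2\Phi_0,\sqrt{r/n}\,\Phi_1)$. Split the data into five parts $I_0,I_1,I_1',I_2,I_2'$ of size $\lfloor n/5\rfloor$. Define
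$$G=I+\sum_{i\in I_0}\Phi(Z_i)\Phi(Z_i)^\top,\qquad \ell(z)=\|G^{-1/2}\Phi(z)\|^2,\qquad \vartheta(z)=\frac{G^{-1/2}\Phi(z)}{1+\ell(z)}.$$

Let $U$ be a bounded function of $X$, which may depend on $I_0$. Pair each $i\in I_a$ with a distinct $i'\in I_a'$, and let $\hat v_a$ be the average of $(U_i-U_{i'})\vartheta(Z_i)$ over $I_a$. Call $U$ *certified* if $\langle\hat v_1,\hat v_2\rangle\le n^{-3/2}$.

Fix $\eta>0$ and 1-Lipschitz features $\phi_X,\phi_Y$ bounded by 1. The *certified test* rejects when both of the following hold:

- The sample covariance of $\phi_X(X)$ and $\phi_Y(Y)$ exceeds $\eta$ in absolute value.
- Both $U^{(1)}=\max(-B,\min(X,B))$ and $U^{(2)}=\min(|X-\bar X_{I_0}|,B)$ are certified.

Here $B$ is a large constant depending on $\eta$ and $M_4$.

## 4 Theoretical properties

### 4.1 Validity and power

**Theorem 1 (Attainable rates).** For all $n,d$ and all $P\in\mathcal P_d$,
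$$\mathbb E(\hat\beta-\beta)^2\le C(n^{-1}+\Delta^2).$$
For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$ and $s$, with the following properties.

1. Thresholding $\hat\beta$ gives level $\alpha$ on $\mathcal N_d$, and power at least $1-\alpha$ on $\mathcal B_d(\theta)$ whenever $\theta\ge C_\alpha(n^{-1/2}+\Delta)$.
2. Thresholding $\hat\beta_0$ gives level $\alpha$ on $\mathcal N_d$, and power at least $1-\alpha$ on $\mathcal U_d(\theta)$ whenever $\theta\ge C_\alpha(n^{-1/2}+\Delta^{2s})$.

For comparison, the product of the two regression errors is $d\,n^{-2s/(2s+1)}=\Delta^{2s/(2s+1)}$.

### 4.2 Optimality

**Theorem 2 (Lower bounds).** There is $C=C(s)$ such that the following holds for all sequences of depths $d$, separations $0<\theta\le1/20$ and tests $\varphi_n$.

1. If $\theta\le(n^{-1/2}+\Delta)/\log^Cn$, then
$$\inf_{\mathcal B_d(\theta)}\mathbb E\varphi_n\le\sup_{\mathcal N_d}\mathbb E\varphi_n+o(1).$$
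2. If $\theta\le(n^{-1/2}+\Delta^{2s})/\log^Cn$, the same inequality holds with $\mathcal U_d(\theta)$ in place of $\mathcal B_d(\theta)$.

Part 2 remains true when both hypotheses are restricted as follows. The pair $(\varepsilon,\xi)$ is Gaussian and independent of $Z$, and $Z$ has a positive density whose bivariate marginals are all uniformly within $(\log n)^C/\min(d,n)$ of 1.

An estimator of $\beta$ yields a test. Hence the minimax root mean squared error for $\beta$ is $\min(1,n^{-1/2}+\Delta)$, up to logarithmic factors.

### 4.3 The depth at which every edge disappears

Theorem 2 lets the alternative carry unfavourable confounding. We now consider an alternative with no confounding: $(X,Y)$ has a fixed law $Q$ and is independent of $Z$.

**Theorem 3 (Hardness threshold).** Put $d_n^*=n^{(4s+1)/(4s+2)}$.

1. Suppose $d=o(d_n^*)$. The size of the certified test over $\mathcal L_d$ tends to 0. If $|\operatorname{Cov}_Q(\phi_X(X),\phi_Y(Y))|\ge2\eta$, its power at $Q\otimes P_Z$ tends to 1, uniformly in $P_Z$.
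2. Suppose $d\ge d_n^*\log^4n$. Let $Q$ have marginal fourth moments below $M_4$ and a density $q$ with $\|q(\cdot+t)-q\|_1=O(|t|)$. Then every sequence of tests satisfies
$$\mathbb E_{Q\otimes\mathrm{Unif}[0,1]^d}\,\varphi_n\le\sup_{\mathcal L_d}\mathbb E\varphi_n+o(1).$$
If $Q=Q_0*N(0,\sigma^2I_2)$ for some law $Q_0$ and $\sigma>0$, the supremum may be restricted to nulls with additive $N(0,\sigma^2)$ errors.

Every $Q$ under which $X$ and $Y$ are dependent satisfies the condition of part 1 for some features and some $\eta$. In part 2 the test may know $Q$, so no choice of features or quantile levels helps.

## 5 Related Work

The product condition comes from GCM (Shah and Peters, 2020) and double machine learning (Chernozhukov et al., 2018). Additive regression rates go back to Stone (1985), and Ferrere, Gamboa and Loubes (2026) study their dependence on $d$ under unknown dependent designs. Those results concern estimation of the regression function.

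In fixed dimension it is known that one can beat the product rate (Robins et al., 2008; Newey and Robins, 2018). Neykov, Balakrishnan and Wasserman (2021) give minimax rates for CI testing. Aronow and Lopatto (2026) show that a rough design changes the rate of variance estimation. We know of no earlier minimax theory for additive CI testing at growing depth.

Our first layer is a series partial covariance, as in Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). Kline, Saggio and Sølvsten (2020) correct quadratic forms for leverage when it is bounded away from one. The principal components and the layers remove such design conditions here.

For linear models with unknown design covariance, Verzelen and Gassiat (2018) prove that explained variance can be impossible to estimate, and Kong and Valiant (2018) estimate it from spectral moments. These works suggested hiding confounding in a direction of low variance, and behind a long chain, respectively. Our correlation decay step follows the idea of Dobrushin (1970). The second moment calculation resembles that for the symmetric binary perceptron (Aubin, Perkins and Zdeborová, 2019). It uses a symmetric polynomial bound of the kind in Gopalan and Yehudayoff (2014).

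## 6 Discussion

For the GCM target, $d$ smooth additive components cost $d^{1+1/(2s)}$ observations. A covariance present everywhere is cheaper to detect, because the test may ignore points of high leverage. Beyond $d_n^*$, up to logarithms, smooth additive functions of apparent noise can reproduce any regular dependence.

**Limitations.**

- The bounds match only up to logarithmic factors.
- Theorems 1 and 2 concern covariances. For scale and tail edges we locate the threshold of Theorem 3, but not the separation rates below it.
- Theorem 2(1) uses duplicated conditioners. Better rates for $\beta$ may hold under regular designs.
- The tests need the smoothness and moment bounds, are conservative, and use $n\times n$ matrices. We have not evaluated them empirically or inside a graph search.

# Appendix

An event has *overwhelming probability* if its complement has probability $o(n^{-k})$ for every $k$. We use three standard results.

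- **(T1)** (Tropp, 2012.) If $A_c$ are independent centered symmetric $n\times n$ matrices with $\|A_c\|\le R$ and $\|\sum\mathbb EA_c^2\|\le\sigma^2$, then $\Pr(\|\sum A_c\|\ge t)\le2n\exp\{-t^2/(2\sigma^2+2Rt/3)\}$.
- **(T2)** If $\mu\propto e^{-V}$ with $mI\preceq\nabla^2V\preceq MI$ and $m>0$, then $\operatorname{Var}_\mu u\le m^{-1}\mathbb E_\mu|\nabla u|^2$ for Lipschitz $u$ (Brascamp and Lieb, 1976). The Langevin diffusion of $V$ converges in law to $\mu$ from any starting point.
- **(T3)** (Hypercontractivity; O'Donnell, 2014, Chapter 9.) For $1<q\le2$, the degree $k$ Fourier part of a function $\Lambda$ on $\{\pm1\}^p$ has $L^2$ norm at most $(q-1)^{-k/2}\|\Lambda\|_q$.

## A Attainable rates

**Proof of Lemma 1.** Let $K=2^{l_0}$ be the largest power of two with $\lceil s\rceil dK\le r/2$. The level $l$ features of a coordinate are the monomials of degree below $\lceil s\rceil$, rescaled to each dyadic interval of length $2^{-l}$ and set to zero outside it.

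Piecewise Taylor approximation at level $l$ has error $O(2^{-ls})$. Telescoping writes each $h_j$ with bounded coefficients at level $l_0$ and coefficients $O(2^{-ls})$ at each level $l>l_0$.

Let $\Phi_0$ collect level $l_0$ for all coordinates. These features also represent the intercept. Fix $0<\gamma<s-1/2$, and let $\Phi_1$ collect the higher levels, multiplied by $cd^{-1/2}2^{-\gamma(l-l_0)}$. Then $\|\Phi_1\|\le1$ for small $c$, and
$$\|b_1\|^2\lesssim d^2\sum_{l>l_0}2^{l(1-2s)}2^{2\gamma(l-l_0)}\lesssim d^2K^{1-2s}\lesssim r(D/r)^{2s}.\qquad\square$$

**Proof of Theorem 1.** If no layer is run, then $\Delta\gtrsim1$ and the claims follow from $|\rho|\le1$. Assume otherwise, so that $D\le n$.

The entries of $W_l$ lie in $[0,1]$, and $\operatorname{tr}W_{l+1}\le\operatorname{rank}P_l\le n_{l+1}$. Hence $\|W_l^{1/2}\boldsymbol\Phi_1\|_F^2\le n_l$. Every squared singular value after the first $\lfloor r/2\rfloor$ is therefore at most $2n_l/r$. For $\mathbf f=(f(Z_i))_i$, Lemma 1 gives
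$$\mathbf f^\top M_l\mathbf f\lesssim n_l(D/n_l)^{2s}=D(D/n_l)^{2s-1}.\tag{1}$$
The same holds for $g$.

Put $M=\sum_lM_l$. We have $0\preceq M_l\preceq W_l\preceq I$, $n_l\ge D$ and $2s>1$. Summing geometric series yields
$$|\mathbf f^\top M\mathbf g|\lesssim D,\qquad \|M\mathbf f\|+\|M\mathbf g\|\lesssim\sqrt D,\qquad \|M\|_F\le\sum_l\sqrt{n_l}\lesssim\sqrt n.$$
Also $\operatorname{diag}M_l=W_l-W_{l+1}$, so $\sum_i|1-M_{ii}|\le4\lceil s\rceil D$.

Given the design, $\mathbf X^\top M\mathbf Y$ has mean
$$\mathbf f^\top M\mathbf g+\sum_iM_{ii}\rho(Z_i)=\sum_i\rho(Z_i)+O(D).$$
Its variance is at most $C(\|M\|_F^2+\|M\mathbf f\|^2+\|M\mathbf g\|^2)\lesssim n$. Since $\operatorname{Var}\rho(Z)\le1$, the risk bound follows.

For $\hat\beta_0$, (1) shows that the conditional mean is $n^{-1}\sum_i(M_0)_{ii}\rho(Z_i)+O(\Delta^{2s})$. The conditional variance is $O(1/n)$. The first term of the mean vanishes on $\mathcal N_d$. On $\mathcal U_d(\theta)$ it is at least $\theta/2$, because $\operatorname{tr}M_0\ge n/2$. Chebyshev's inequality gives both testing claims. $\square$

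## B Lower bounds for covariance edges

### B.1 Sign coordinates

Fix $T\in C_c^\infty(0,1)$ with $T(1-u)=-T(u)$, $T\ge0$ on $(0,1/2)$ and $\max T=1$. Given an integer $K$, write $z_j=(b_j+u_j)/K$, with bin $b_j\in\{0,\dots,K-1\}$ and $u_j\in[0,1)$. A *cell* is a pair $c=(j,b)$. For signs $\omega=(\omega_c)$ put
$$a_j=|T(u_j)|,\qquad w_j=\omega_{j,b_j}\operatorname{sign}(1/2-u_j).$$
As a function of $z_j$, the product $a_jw_j=\omega_{j,b_j}T(u_j)$ lies in $CK^s\mathcal H_s$. It is odd under reflection of each bin.

Under the uniform law, the bins, the folded positions $\min(u_j,1-u_j)$ and the signs $w_j$ are independent. We build designs by changing only the conditional law of $w$ given $a$.

### B.2 A hidden collider path

Assume $n^{1/4}\le d\le n$, and put
$$L=\lceil10\log n\rceil,\quad \lambda=(L+1)^3,\quad p=\Big\lfloor\frac d{2L}\Big\rfloor,\quad K=\Big\lceil\frac{n\log^{20}n}p\Big\rceil,\quad \kappa^2=\frac{\lambda}{p\int T^2}.$$
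Split $Lp$ coordinates into groups $J_1,\dots,J_L$ of size $p$, and let $t_l(z)=\kappa\sum_{j\in J_l}a_jw_j$. Introduce latent variables $e_0,\dots,e_L$ with increments $y_l=e_l-e_{l-1}$. Give $(e,Z)$ the density
$$\frac1{\mathcal Z(a)}\exp\Big\{-\frac{|e|^2}2-\frac\lambda2\sum_ly_l^2+\sum_ly_lt_l(z)\Big\}.\tag{2}$$
Here $\mathcal Z(a)$ is the exponential integrated over $e$ and averaged over $w$. It does not depend on $\omega$. We record three properties.

**(a) Additive regression.** Given $Z$, the vector $e$ is Gaussian with covariance $R=(I+\lambda\mathsf L)^{-1}$, where $\mathsf L$ is the Laplacian of the path. Its mean is $\mathbb E[e_k\mid Z]=\sum_l(R_{kl}-R_{k,l-1})t_l(Z)$. The nonzero eigenvalues of $\mathsf L$ are at least $4/(L+1)^2$. So every entry of $(L+1)R$ lies in $[3/4,5/4]$.

**(b) Tails.** Call $a$ *balanced* if $|\kappa^2\sum_{J_l}a_j^2-\lambda|\le\lambda p^{-1/2}\log n$ for all $l$. By Hoeffding's inequality this has overwhelming probability, even given any two of the $a_j$.

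Given $a$, the density of $e$ relative to the standard Gaussian is proportional to $e^H$, where
$$H=\sum_l\Big(\sum_{j\in J_l}\log\cosh(\kappa a_jy_l)-\lambda y_l^2/2\Big).$$
For balanced $a$, the bounds $t^2/2-t^4/12\le\log\cosh t\le t^2/2$ give
$$-n^{-c}\sum_l(y_l^2+y_l^4)\le H\le n^{-c}|e|^2.$$
Jensen's inequality bounds the normaliser below, so this relative density has bounded $L^2$ norm. By Cauchy–Schwarz, $\mathbb E[y_l^2\mid a]\le C$ for balanced $a$, and $\max_l|e_l|\le\log n$ with overwhelming probability.

**(c) Regular design.** The density of $Z$ is positive. The symmetry $(e,w)\mapsto(-e,-w)$ makes its marginals uniform. Given $(a,e)$, the $w_j$ are independent, with mean $\tanh(\kappa a_jy_l)$ for $j\in J_l$. By (b), all bivariate densities are $1+O(\kappa^2)=1+O(d^{-1}\log^4n)$.

**Lemma 2 (The sign of the path is hidden).** Draw $\omega$ uniformly, and then $n$ independent copies from (2). Let $x,x'\in\mathbb R^n$ collect the values of $e_0,e_L$, and let $\mathbf Z$ be the design. The total variation distance between the laws of $(x,x',\mathbf Z)$ and $(x,-x',\mathbf Z)$ tends to zero.

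**Proof.** Now regard $e_l$ and $y_l$ as vectors in $\mathbb R^n$. For a cell $c=(j,b)$, let $g_c$ have entries $\kappa T(u_{ij})1\{b_{ij}=b\}$. Write $c\in J_l$ when $j\in J_l$, and put $\Gamma_l=\sum_{c\in J_l}g_cg_c^\top$.

Average over $\omega$. The density of $(x,x',\mathbf Z)$ is then a factor that is even in $x'$, multiplied by
$$F(x,x')=\int\exp\Big\{-\frac12\sum_{l=1}^{L-1}|e_l|^2+\sum_{l=1}^LV_l(e_l-e_{l-1})\Big\}\,de_1\cdots de_{L-1},$$
where $e_0=x$, $e_L=x'$ and
$$V_l(y)=\tfrac12y^\top(\Gamma_l-\lambda I)y+\sum_{c\in J_l}\varrho(\langle g_c,y\rangle),\qquad \varrho(t)=\log\cosh t-t^2/2.$$
Since $\mathrm{TV}(P,P')=\mathbb E_P(1-dP'/dP)_+$, it suffices to show that $F(x,-x')\ge(1-o_P(1))F(x,x')$.

*Step 1: typical samples.* Put $\eta=1/(5\sqrt\lambda)$. Let $\mathcal C_t$ be the event that $|\langle g_c,y_l\rangle|\le t$ for all $l$ and all $c\in J_l$. We claim that, with probability tending to one,
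$$\max_l\|\Gamma_l-\lambda I\|=o(1),\quad \max_c|g_c|=o(\eta),\quad |x|,|x'|\le\sqrt n\log n,\quad \mathcal C_{\eta/4}\text{ holds}.\tag{3}$$

Condition on $\omega$, the bins, the $a$'s and the $e$'s. We may assume that every observation is balanced, that all latent values are at most $\log n$ in size, and that each cell contains at most $m=2p/\log^{20}n$ observations. The $g_c$ are then independent, with $|g_c|^2\le m\kappa^2\lesssim\log^{-17}n$.

The conditional mean of $\Gamma_l$ has diagonal $\lambda+o(1)$. By (c), its off-diagonal absolute row sums are at most $4pm\kappa^4\log^2n=o(1)$. Now (T1), with $\sigma^2\lesssim\lambda m\kappa^2\lesssim\log^{-14}n$ and $t=1/\log n$, gives the first claim.

Each $\langle g_c,y_l\rangle$ has conditional mean and sub-Gaussian variance proxy $O(m\kappa^2\log^2n)=O(\log^{-15}n)$. A union bound over the polynomially many cells completes (3).

*Step 2: a weakly interacting chain.* Let $\tilde\varrho$ agree with $\varrho$ on $[-\eta,\eta]$ and satisfy $\tilde\varrho''(t)=-\min(\tanh^2t,\tanh^2\eta)$. It is even, and $\tilde\varrho\ge\varrho$. Define $\tilde V_l$ and $\tilde F\ge F$ using $\tilde\varrho$. Let $\mu_{x,x'}$ and $\tilde\mu_{x,x'}$ be the normalised integrands of $F$ and $\tilde F$. By (3), everywhere on $\mathbb R^n$,
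$$\|\nabla^2\tilde V_l\|\le\|\Gamma_l-\lambda I\|+\eta^2\|\Gamma_l\|\le1/10.$$
So the potential of $\tilde\mu$ has Hessian at least $\frac35I$.

Run the Langevin diffusions of $\tilde\mu_{x,x'}$ and $\tilde\mu_{x,x''}$ from the same point with the same noise. The distances $\delta_l$ between their $l$th blocks satisfy
$$\dot\delta_l\le-\delta_l+\tfrac1{10}(\delta_{l-1}+2\delta_l+\delta_{l+1}),\qquad \delta_0=0,\qquad \delta_L=|x'-x''|.$$
The profile $2^{l-L}|x'-x''|$ is a strict supersolution, so it is never crossed. Passing to the limit with (T2) gives a coupling of the two measures in which, almost surely,
$$\delta_l\le2^{l-L}|x'-x''|.\tag{4}$$
The mirror statement holds for a change of $x$.

We have $\nabla_x\log\tilde F=-\mathbb E_{\tilde\mu}\nabla\tilde V_1(e_1-x)$. By (4), replacing $x'$ with $-x'$ changes this gradient by at most $2^{-L}|x'|$, for every $x$. Evenness gives $\tilde F(0,x')=\tilde F(0,-x')$. Integrating from $0$ to $x$,
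$$|\log\tilde F(x,x')-\log\tilde F(x,-x')|\le2^{-L}|x||x'|=o(1).\tag{5}$$

*Step 3: removing the modification.* The measure $\mu=\mu_{x,x'}$ is the true conditional law of $e_1,\dots,e_{L-1}$. So (3) gives $\zeta:=1-\mu(\mathcal C_{\eta/4})=o_P(1)$. On $\mathcal C_\eta$ we have $\tilde\mu_{x,x'}=r\mu$, where $r=F(x,x')/\tilde F(x,x')$.

Since $\max|g_c|=o(\eta)$, there is a 1-Lipschitz function with values in $[0,1]$ that equals 1 on $\mathcal C_{\eta/4}$ and vanishes off $\mathcal C_{\eta/2}$. Applying (T2) to it under $\tilde\mu_{x,x'}$ gives
$$r(1-\zeta)-r^2\le2r\zeta.$$
Thus $r\ge1-3\zeta$, and $\tilde\mu_{x,x'}(\mathcal C_{\eta/4})=1-o_P(1)$. By evenness the same holds for $\tilde\mu_{-x,-x'}$.

Use (4) to couple $\tilde\mu_{x,-x'}$ with $\tilde\mu_{x,x'}$. This controls the constraints of $\mathcal C_\eta$ with $l\le L/2$, with error $O(2^{-L/2}\sqrt n\log n)=o(\eta)$. Coupling it with $\tilde\mu_{-x,-x'}$ controls those with $l>L/2$. Hence $\tilde\mu_{x,-x'}(\mathcal C_\eta)=1-o_P(1)$. With (5),
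$$F(x,-x')\ge\tilde F(x,-x')\,\tilde\mu_{x,-x'}(\mathcal C_\eta)\ge(1-o_P(1))F(x,x').\qquad\square$$

### B.3 Proof of Theorem 2

A Gaussian covariance $\theta=o(n^{-1/2})$ is undetectable even when $Z$ is uniform and irrelevant. So in each part we may assume that the term in $\Delta$ exceeds $n^{-1/2}$.

*Part 2.* Now $d\ge n^{1/4}$. If $d>n$, use only $n$ coordinates. Unused coordinates are independent and uniform.

Take two independent copies $e,e'$ of (2), on disjoint coordinates and with independent signs. With independent standard normals $N_1,N_2$ and $A^2=\theta/(2R_{0L})$, put
$$X=A(e_0+e_0')+N_1/2,\qquad Y^\pm=A(e_L\pm e_L')+N_2/2.$$

By (a), the errors are jointly Gaussian and independent of $Z$. Their covariance is $\theta$ for $Y^+$ and $0$ for $Y^-$. Their variances are at most $2\theta+1/4$, so the moment condition holds for $\theta\le1/10$.

The conditional means are additive, with components in $CA\kappa K^s\mathcal H_s$. Moreover
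$$A^2\kappa^2K^{2s}\le\theta\,d^{-1}(n/d)^{2s}(\log n)^{O(1)}=\theta\,\Delta^{-2s}(\log n)^{O(1)}.$$
For $C$ large, and for every $\omega$, the two laws therefore lie in $\mathcal U_d(\theta)$ and $\mathcal N_d$. Their designs are regular by (c).

Apply Lemma 2 to the second copy. The two mixtures of $n$-fold products are at total variation distance $o(1)$. This proves part 2, and the construction allows any $\theta\le\min(1/10,\Delta^{2s}/\log^Cn)$.

*Part 1.* Now $D\ge\sqrt n$. Put $n'=\min(n,\lfloor D/\log^{C+1}n\rfloor)$, which tends to infinity. Since $n'\le D\le d^2$, the construction above applies with sample size $n'$, depth $\lfloor d/2\rfloor$ and $\theta=1/10$.

Give each coordinate a twin, and split each additive component equally between the two. Draw an observation as follows.

- With probability $n'/(2n)$, draw it from that construction, with equal twins.
- Otherwise, draw the coordinates uniformly and let each twin be the reflection within the same bin. Draw $X$ and $Y$ as independent $N(0,1/4)$ variables.

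The additive means vanish in the second case, and $Z$ almost surely reveals which case occurred. The resulting laws therefore lie in $\mathcal N_d$ and $\mathcal B_d(n'/(20n))$.

With probability tending to one, at most $n'$ observations are of the first kind. The others have the same law under both hypotheses and all $\omega$. So the mixtures remain indistinguishable. Enlarging $C$ finishes the proof. $\square$

## C The certified test

**Proof of Theorem 3(1).** The assumption is $\Delta^{2s}=o(\sqrt n)$. We argue along an arbitrary sequence of laws.

*Noise.* Add two fresh points $Z,Z'$ to $I_0$, and let $H$ be the ridge hat matrix of the enlarged sample. Its Gram matrix is a matrix of rank at most $r/2$ plus a positive semidefinite matrix of trace at most $r$. Hence $\operatorname{tr}H^2\le\operatorname{tr}H\le2r$.

With $k=\Phi(Z)^\top G^{-1}\Phi(Z')$, the entry of $H$ for the two new points is
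$$\frac{k}{(1+\ell(Z))(1+\ell(Z'))-k^2}.$$
It dominates $\langle\vartheta(Z),\vartheta(Z')\rangle$ in absolute value. If only one point is added, its diagonal entry is $\ell(Z)/(1+\ell(Z))$. Put $\Gamma=\mathbb E[\vartheta\vartheta^\top\mid I_0]$. Exchangeability gives
$$\mathbb E\|\Gamma\|_F^2\lesssim r/n^2,\qquad \mathbb E\frac{\ell(Z)}{1+\ell(Z)}\lesssim r/n.\tag{6}$$

Given $I_0$, the vectors $\hat v_1,\hat v_2$ are independent, with a common mean $v$ and covariance at most $C\Gamma/n$. Therefore
$$\langle\hat v_1,\hat v_2\rangle=\|v\|^2+o_P(n^{-3/2}+n^{-3/4}\|v\|).\tag{7}$$
If $X$ is independent of $Z$, then $v=0$ and $U$ is certified with probability tending to one. This proves the power claim.

*Signal.* Suppose that $f\in\mathcal A_d$, that $\mathbb Ef^2\le C$, and that $\operatorname{Cov}(U,f(Z)\mid I_0)\ge c>0$ with probability tending to one. The intercept of $f$ is $O(d)$. So Lemma 1 gives $f=\langle b,\Phi\rangle$ with $\|b\|^2\lesssim1+n(D/r)^{2s}=o(n^{3/2})$. Then
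$$\|G^{1/2}b\|^2=\|b\|^2+\sum_{i\in I_0}f(Z_i)^2=o_P(n^{3/2}).$$
Let $U'$ be an independent copy of $U$. By (6) and Cauchy–Schwarz,
$$\langle G^{1/2}b,v\rangle=\mathbb E\Big[\frac{(U-U')f(Z)}{1+\ell(Z)}\,\Big|\,I_0\Big]\ge c-o_P(1).$$
Thus $n^{3/2}\|v\|^2\to\infty$ in probability. By (7), $U$ is certified with probability tending to zero.

*Size.* Under $\mathcal L_d$, both $m_X$ and $\sigma_X$ have bounded second moments. Let $S_m,S_\sigma$ be their standard deviations. Conditional independence and the Lipschitz property give
$$|\operatorname{Cov}(\phi_X(X),\phi_Y(Y))|\le S_m+S_\sigma.$$
If $S_m+S_\sigma<\eta/2$, the sample covariance exceeds $\eta$ in size with probability $o(1)$.

Otherwise, either $S_m\ge\eta/8$ or $S_\sigma-S_m\ge\eta/4$. Clipping changes each feature by $O(1/B)$ in $L^2$. Also $\operatorname{Cov}(X,m_X)=S_m^2$ and $\operatorname{Cov}(|X-m_X|,\sigma_X)=S_\sigma^2$. Hence
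$$\operatorname{Cov}(U^{(1)},m_X)\ge S_m(S_m-C/B),$$
$$\operatorname{Cov}(U^{(2)},\sigma_X\mid I_0)\ge S_\sigma(S_\sigma-S_m-C/B-o_P(1)).$$
Choose $B$ with $C/B\le\eta/16$. Along subsequences, one of these covariances is bounded below, so one certificate fails with probability tending to one. $\square$

## D Hiding an arbitrary edge

We may assume $d\le n$. Use the coordinates of Section B.1 with
$$p=\lfloor d/2\rfloor,\quad K=\lceil n\log^4n/d\rceil,\quad \delta=cK^{-s},\quad v=p\delta^2,\quad h=n^{-5}.$$
The depth condition gives $\sqrt n\log n\le v\le n$ for large $n$. For small $c$, the function $f_\omega=\delta\sum_{j\le p}a_jw_j$ belongs to $\mathcal A_d$. We plant a prescribed value $x$ in $f_\omega(Z)$.

Call $a$ *good* if $\sum a_j^2\ge\frac p2\int T^2$ and
$$\int_{|t|>1/\delta}e^{-h^2t^2/2}\sum_j\prod_{k\ne j}|\cos(t\delta a_k)|\,dt\le n^{-20}.$$
The law of $a_1$ has an absolutely continuous component, so $\sup_{|t|\ge1}\mathbb E|\cos(ta_1)|<1$. By the inequalities of Markov and Hoeffding, $a$ is good with overwhelming probability.

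Let $k_h$ be the $N(0,h^2)$ density. For $|x|\le2n^{1/4}$ and good $a$, give $w$ the density
$$\Lambda_{x,a}(w)=\frac{k_h(x-\delta\sum a_jw_j)}{p_a(x)},\qquad p_a(x)=\mathbb E_wk_h\Big(x-\delta\sum a_jw_j\Big),$$
relative to uniform signs. For other $a$ put $\Lambda_{x,a}=1$.

Fourier inversion gives
$$2\pi p_a(x)=\int\cos(tx)\,e^{-h^2t^2/2}\prod_k\cos(t\delta a_k)\,dt,$$
$$2\pi p_a(x)\,\mathbb E_w[w_j\Lambda_{x,a}]=\int\sin(tx)\sin(t\delta a_j)\,e^{-h^2t^2/2}\prod_{k\ne j}\cos(t\delta a_k)\,dt.$$
On $|t|\le1/\delta$ both products lie between $e^{-vt^2}$ and $e^{-cvt^2}$. The remaining range contributes at most $n^{-20}$.

Thus $p_a(0)\asymp v^{-1/2}$ and $p_a(x)=p_a(0)(1+O(x^2/v+n^{-19}))$, where $x^2/v\to0$. Using $|\sin u-u|\le|u|^3$ in the second integral, we obtain
$$\|\Lambda_{x,a}\|_\infty\le n^6,\qquad \mathbb E_w[w_j\Lambda_{x,a}]=\gamma_j(a)x+O(\delta|x|^3v^{-2}+n^{-19}),\qquad |\gamma_j(a)|\lesssim\delta/v.\tag{8}$$
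The lower bound on $p_a$ also shows that $|f_\omega(Z)-x|\le h\log n$ with overwhelming probability.

**Lemma 3 (Planted values are invisible).** Fix $x_1,\dots,x_n$ with $|x_i|\le2n^{1/4}$ and $\sum x_i^2\le Cn$. Draw $\omega$ uniformly, and then draw $Z_i\in[0,1]^p$ independently with planted values $x_i$. The $\chi^2$ divergence of the law of $(Z_1,\dots,Z_n)$ from the uniform law tends to zero, uniformly in the $x_i$.

**Proof.** Let $W_{ik}$ be the squared norm of the degree $k$ part of $\Lambda_{x_i,a}$, averaged over $a$. By (8), $W_{i1}\lesssim(1+x_i^2)/v$. By (T3) with $q=1+1/\log n$, we have $W_{ik}\le e^{12}\log^kn$.

For independent $\omega,\omega'$, put $q_j=K^{-1}\sum_b\omega_{jb}\omega'_{jb}$. Let $E_k$ be the average of $\prod_{j\in J}q_j$ over all sets $J$ of size $k$. Orthogonality of the sign monomials and exchangeability of the $a_j$ give
$$1+\chi^2=\mathbb E\prod_iR_i,\qquad R_i=1+\sum_{k\ge1}W_{ik}E_k.$$
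Each $R_i$ is the inner product of two densities, so $0\le R_i\le n^6$.

Put $S_1=|\sum q_j|$ and $S_2=\sum q_j^2$. For complex $t$,
$$\Big|\prod_j(1+tq_j)\Big|\le\exp(|t|S_1+|t|^2S_2/2).$$
Cauchy's estimate at radius $k/(S_1+\sqrt{kS_2})$, together with $\binom pk\ge(p/k)^k$, gives
$$|E_k|\le\big[5(S_1+\sqrt{kS_2})/p\big]^k.\tag{9}$$

Since $\mathbb Ee^{Kq_j^2/4}\le\sqrt2$, the event $S_2>p/(400\log^2n)$ has probability at most $e^{-cn\log^2n}$. Its contribution to $\mathbb E\prod R_i$ is at most $n^{6n}$ times this, which is $o(1)$.

Off this event, the bracket in (9) is at most $10\sqrt{S_2/p}\le1/(2\log n)$. Summing over $k$ gives
$$\prod_iR_i\le\exp\Big\{\frac{CnS_1}{vp}+\frac{Cn\log^2n}{p^2}(S_1^2+S_2)\Big\}.$$
Let $\zeta=\sqrt{K/p}\sum q_j$, a normalised sum of independent signs. The exponent equals
$$\frac{Cn}{v\sqrt{pK}}|\zeta|+\frac{Cn\log^2n}{pK}\Big(\zeta^2+\frac1p\sum_jKq_j^2\Big).$$
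Both coefficients tend to zero, and $\zeta^2$ and $p^{-1}\sum Kq_j^2$ are uniformly sub-exponential. So the expectation of the exponential tends to 1. $\square$

**Proof of Theorem 3(2).** In the convolution case use the given $Q_0$ and $\sigma$. Otherwise take $Q_0=Q$ and $\sigma=n^{-2}$. In both cases $Q_0*N(0,\sigma^2I_2)$ is within $o(1/n)$ of $Q$ in total variation.

*Construction.* Draw a pair from $Q_0$, and replace by zero any entry exceeding $n^{1/4}$ in size. By the fourth moment condition, this changes the pair with probability $o(1/n)$. Call the result $(X_0,Y_0)$, with means $\mu_X,\mu_Y$.

Plant $X_0-\mu_X$ in $p$ coordinates using signs $\omega$. Plant $Y_0-\mu_Y$ in $p$ other coordinates using independent signs $\tilde\omega$. Let $\Pi$ be the resulting law of $Z$, and put
$$X=\mu_X+f_\omega(Z)+\sigma N_1,\qquad Y=\mu_Y+f_{\tilde\omega}(Z)+\sigma N_2.\tag{10}$$
For fixed signs, this is an exact additive null with constant scales.

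*Indistinguishability.* The planting error is at most $h\log n$ with overwhelming probability, and $h\log n/\sigma=o(1/n)$. So (10) is within $o(1/n)$ in total variation of the law of $(X_0+\sigma N_1,Y_0+\sigma N_2,Z)$.

Condition on the $n$ planted pairs, whose squares sum to at most $Cn$ with probability tending to one. Apply Lemma 3 to each half of the coordinates. The mixture over signs of $n$ draws from (10) is then within $o(1)$ of $(Q\otimes\mathrm{Unif}[0,1]^d)^{\otimes n}$.

*Uniform marginals.* The planted values are centered, independent of $a$, and have bounded third moments. By (8), each marginal density $\pi_j$ of $\Pi$ is within $\eta:=C\delta/v^2$ of 1. Here $n^{-2}\lesssim\eta=o(1/n)$.

Let $\nu_j$ have density $(1-(1-\eta)\pi_j)/\eta$, which is nonnegative. In (10), replace $\Pi$ by $(1-\eta)\Pi+\eta\bigotimes_j\nu_j$. The marginals are now exactly uniform, and the law of the sample changes by $o(1)$.

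*Moments.* The function $f_\omega$ has mean zero under uniform marginals and mean $O(n^{-4})$ under $\Pi$. So its mean under $\bigotimes\nu_j$ is $o(1)$. Under that law it is a sum of $p$ independent terms bounded by $\delta$, and its fourth moment is $O(v^2)$.

The added component therefore contributes $O(\eta v^2)=O(\delta)=o(1)$ to $\mathbb EX^4$. Under $\Pi$, the planting bound gives $\mathbb EX^4\le\mathbb E_QX^4+o(1)$. The same holds for $Y$. For large $n$ all these nulls belong to $\mathcal L_d$, which proves the claim. $\square$
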